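# Learning without Resets or Mixing in Changing Markovian Environments: $T/\log T$ Regret under an Accessibility Condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study an agent that acts for $T$ steps, along one trajectory, in a finite Markov decision process (MDP) whose transitions and costs may change at every step. The agent sees only its own states and costs, and no policy is assumed to mix. Suppose that random actions give access to the states of a benchmark policy from a known finite class. We prove that regret $O(T/\log T)$ against this policy is attainable, however large or frequent the changes are. The rate is optimal if the environment may react to the agent away from the benchmark's trajectory. For environments fixed in advance, our lower bound is $\Omega(T/\log^{3/2}T)$. We also characterize the base transition functions for which $(\varepsilon,\delta)$-MDPs with small $\varepsilon$ allow vanishing average regret against deterministic stationary policies: they are the weakly communicating, aperiodic ones. The main step is to show that the hidden bandit problem with an adaptive decoy arm has minimax regret $\Theta(T/\log T)$. Earlier work placed the exponent of the logarithm between $1/4$ and $3/2$.

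**Keywords:** Markov decision processes, changing environments, $(\varepsilon,\delta)$-MDPs, average cost, hidden bandits, Hilbert transform

## 1. Introduction

An MDP model leaves out some of the quantities that influence the real system. When these quantities vary, the controller faces transition probabilities and costs that change over time. Csáji and Monostori (2008) formalized this with $(\varepsilon,\delta)$-MDPs, in which both functions stay asymptotically near those of a base MDP. They showed that discounted value function based methods approach the optimal value function of the base MDP, up to an error proportional to $\varepsilon$ and $\delta$. They left open the average cost criterion, the role of exploration, and finite time bounds.

Behind these questions lies a basic one: must changes that never stop cause a loss that never vanishes? We compare the agent with a stationary policy that is run, from the same initial state, in the same changing environment. The difference between their total costs is the *regret*.

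Earlier answers rely on forgetting. For fixed transitions, Even-Dar et al. (2009) and Neu et al. (2010) assume that all policies mix uniformly, while Dekel and Hazan (2013) dispense with mixing for fixed deterministic transitions. For changing transitions, the average regret bound of Yu and Mannor (2009) contains a term that does not vanish. Abbasi-Yadkori et al. (2013) remove this term, assuming uniform mixing and that each transition and cost function is revealed in full. With feedback only along the trajectory, the results of Jin et al. (2023), Schlisselberg et al. (2026) and Wang et al. (2026) concern episodic problems, where the state is reset regularly.

Without resets or mixing, a policy may remember its initial state forever. Once the agent stops following that policy, it no longer knows where the policy would be. It can therefore neither evaluate the policy nor knowingly return to it. Feige et al. (2017) isolated this difficulty in their *hidden bandit* problem. They proved an upper bound of order $T/\log^{1/4}T$, up to iterated logarithms, and a lower bound of order $T/\log^{3/2}T$. These are the best earlier bounds that we know of.

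Our contributions are the following.

1. For the hidden bandit problem with an adaptive decoy arm and a constant probability of finding the reference arm, we prove an $O(T/\log T)$ upper bound (Theorem 8) and a matching lower bound (Theorem 9).

2. We deduce $O(T/\log T)$ regret in changing MDPs, for a finite policy class and under an accessibility assumption (Theorem 10). The size of the changes is unrestricted.

3. We show that this rate cannot be improved if costs away from the benchmark's trajectory may react to the agent. For environments fixed in advance we obtain $\Omega(T/\log^{3/2}T)$ (Theorem 11). The examples have 16 states for unrestricted changes, and $O(\varepsilon^{-1}\log T)$ states for changes of size $\varepsilon$.

4. We prove that, for small $\varepsilon$, vanishing average regret against deterministic stationary policies is attainable in $(\varepsilon,\delta)$-MDPs exactly when the base transition function is weakly communicating and aperiodic (Theorem 13).

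## 2. Definitions and Preliminaries

Let $\mathbb X$ and $\mathbb A$ be finite sets of states and actions, with every action available in every state, and let $x_0$ be the initial state. A *policy* is deterministic and stationary, $\pi:\mathbb X\to\mathbb A$. Transition functions are compared in the norm $\|p-p'\|_1=\max_{x,a}\sum_y|p(y|x,a)-p'(y|x,a)|$. The letters $C$ and $c$ denote positive absolute constants, which may differ between statements. We write $h_k=\sum_{j=1}^k1/j$.

**Definition 1** *A changing environment specifies, for each $t\ge0$, a transition function $p_t$ and a cost function $g_t:\mathbb X\times\mathbb A\to[0,1]$. They may depend on the states and actions before time $t$. If they do not, the environment is fixed in advance. An $(\varepsilon,\delta)$-MDP with base $(p,g)$ is an environment fixed in advance such that $\limsup_t\|p_t-p\|_1\le\varepsilon$ and $\limsup_t\|g_t-g\|_\infty\le\delta$.*

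At time $t$ the agent sees $x_t$, selects $a_t$, sees $g_t(x_t,a_t)$, and moves to $x_{t+1}\sim p_t(\cdot|x_t,a_t)$. It may randomize and use its whole history. It knows the horizon $T$.

A comparison with a policy is meaningful if the agent cannot influence what that policy would experience.

**Definition 2** *A policy $\pi$ is a benchmark if there are sets $S_t\subseteq\mathbb X$, with $x_0\in S_0$, that have the following property. For $x\in S_t$, neither $p_t(\cdot|x,\pi(x))$ nor $g_t(x,\pi(x))$ depends on the history, and $p_t(S_{t+1}|x,\pi(x))=1$. If $J_T^\pi$ is the expected cost of following $\pi$ from $x_0$ for $T$ steps, the regret is*
$$R_T(\pi)=\mathbb E\sum_{t=0}^{T-1}g_t(x_t,a_t)-J^\pi_T .$$

In an environment fixed in advance, every policy is a benchmark, with $S_t=\mathbb X$.

Some assumption is needed to exclude irreversible mistakes. Ours says that an agent acting at random has a chance to meet the benchmark.

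**Assumption 1** *There are $\theta\in(0,1]$, integers $D\ge1$ and $t_0\ge0$, and sets $B_t\subseteq\mathbb X$ such that, for every multiple $t\ge t_0$ of $D$:*

1. *after any history that can occur up to time $t$, taking $D$ uniformly random actions leads to each state of $B_{t+D}$ with probability at least $\theta$;*
2. *from any state of $S_t$, following $\pi$ for $D$ steps leads into $B_{t+D}$ with probability at least $1/2$.*

The simplest case is $B_t=\mathbb X$, where the second condition is automatic. The agent does not know the sets $B_t$, and it is never told that it has met the benchmark.

## 3. The Hidden Bandit Problem

The next definition is a cost version of the problem introduced by Feige et al. (2017).

**Definition 3** *A hidden bandit has $N$ rounds and two arms, the reference and the decoy. The reference costs $r_1,\dots,r_N\in[0,1]$ are fixed in advance. The player starts on either arm, and before each round it decides to stay or to switch. A player that stays on the reference remains there. After a switch, the player is on the reference with conditional probability at least $\theta$, given the entire past.*

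*The player observes only its cost $c_t$. On the reference, $c_t=r_t$. On the decoy, an adversary chooses $c_t\in[0,1]$. The adversary knows the reference costs and the play so far, but not the player's private random choices. The regret is $\mathbb E\sum_t(c_t-r_t)$.*

A strategy for $N$ rounds has *rate* $\eta$ if its regret is at most $\eta N$ in every instance. An instance is *fair* if the first round and each switch place the player on a uniformly random arm, and staying never changes the arm. In the original formulation, a switch always leaves the reference. This does not affect the order of the regret, as we note after the proof of Theorem 9.

Besides the inequalities of Doob, Efron–Stein and Azuma–Hoeffding, we use two known results. The first is the maximal inequality for the discrete Hilbert transform (Cotlar, 1955; Hunt et al., 1973).

**Theorem 4** *There is an absolute constant $C_H$ such that every $f\in\ell^2(\mathbb Z)$ satisfies $\|H^*f\|_2\le C_H\|f\|_2$, where*
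$$(H^*f)(s)=\sup_{\ell\ge1}\Big|\sum_{j=1}^{\ell}\frac{f(s+j)-f(s-j)}{j}\Big| .$$

The second is the guarantee of the Exp3 algorithm (Auer et al., 2002; Bubeck and Cesa-Bianchi, 2012, Theorem 3.1).

**Theorem 5** *Consider $Q$ rounds of an ordinary bandit problem with $K\ge2$ arms. The losses lie in $[0,1]$ and may depend on earlier choices. For each arm, the expected total loss of Exp3 exceeds the expected total loss of that arm by at most $\sqrt{2QK\ln K}$.*

## 4. Regret Bounds for Hidden Bandits

Feige et al. (2017) look for one time scale on which the reference costs are locally repetitive. Drucker (2013) used a related idea for prediction. We use all scales together, so that their prediction errors cancel. All proofs are in the appendix.

### 4.1 Improving a Strategy

Suppose that the player switches after time $s$ and then stays for a random duration, which reaches $j$ with probability proportional to $1/j$. The expected regret of this trial is proportional to $\sum_j(c_{s+j}-r_{s+j})/j$. The player would like to abandon the trial when this sum becomes large, but it does not know $r_{s+j}$.

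The mirror image $r_{s-j}$ may be a poor forecast of $r_{s+j}$. Its *harmonically weighted cumulative* error, however, is a Hilbert transform. By Theorem 4, this error is bounded on average over $s$, whatever the length of the trial. The expected length of a successful trial grows logarithmically with the maximal length. The ratio of these two quantities is the source of the factor $1/\log T$.

The past reference costs are also unknown. We estimate them from the costs of a strategy that is already known to be fairly good. If these estimates are too low, that strategy is beating its guarantee, and its surplus pays for the errors.

Let $A$ be a strategy for $\tau$ rounds with rate $\eta\in(0,1]$, and let $M\ge1$. We divide $6M\tau$ rounds into $6M$ *slots* of length $\tau$. In this subsection and its proofs, $r_i$ and $c_i$ denote average costs over slot $i$. Put
$$\beta=\frac1{4h_{6M}},\qquad \lambda=\frac{\theta\eta h_M}{2}.$$
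The new strategy has three parts.

*Schedule.* For $s=M+1,\dots,5M$, draw independent nonnegative integers $L_s$ with $\mathbb P(L_s\ge\ell)=\beta/\ell$ for all $\ell\ge1$. Set $L_s=0$ for other $s$. Index $s$ *reserves* the slots $s+1,\dots,s+L_s$. Let $Y_i=1$ if slot $i$ is not reserved, and $Y_i=0$ otherwise. By the union bound,
$$\mathbb P(Y_i=1)\ge\tfrac34,\qquad u_{s,j}:=\mathbb P(Y_{s-j}=1\mid Y_s=1)\ge\tfrac12. \tag{1}$$

*Trials.* If $Y_s=1$ and $L_s\ge1$, switch at the beginning of slot $s+1$ and then stay. For $j,\ell\le M$, define
$$\widehat r_{s,j}=\frac{Y_{s-j}\,(c_{s-j}-\eta)}{u_{s,j}},\qquad F_{s,\ell}=\sum_{j=1}^{\ell}\frac{c_{s+j}-\widehat r_{s,j}}{j}.$$
Let $\sigma_s$ be the first $\ell\le M$ with $F_{s,\ell}>\lambda$, or $M$ if there is none. The trial ends after $\min(L_s,\sigma_s)$ slots. The condition $Y_s=1$ ensures that trials do not overlap.

*Default.* In every slot outside the trials, run $A$ afresh.

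**Lemma 6** *The new strategy has rate $(1-\theta/48)\,\eta+C_0/h_M$, where $C_0=C_H+15$.*

Reserved slots leave gaps in the data used for the forecasts. The next lemma shows that these gaps add only a constant error.

**Lemma 7** *For any numbers $r_i\in[0,1]$ and any $s\in\{M+1,\dots,5M\}$,*
$$\mathbb E\Big[\max_{\ell\le M}\Big|\sum_{j=1}^{\ell}\Big(\frac{Y_{s-j}}{u_{s,j}}-1\Big)\frac{r_{s-j}}j\Big|\ \Big|\ Y_s=1\Big]\le13 .$$

Applying Lemma 6 repeatedly, with $h_M$ growing geometrically, gives the upper bound.

**Theorem 8** *For every $N\ge2$ and $\theta\in(0,1]$, there is a strategy whose regret is at most $CN/(\theta^2\ln N)$ in every hidden bandit with these parameters.*

### 4.2 A Matching Lower Bound

**Theorem 9** *For every $N\ge1$ and every strategy:*

1. *there is a fair instance with regret at least $N/(4\pi\log_2(4N))$;*
2. *there is a fair instance whose decoy costs are also fixed in advance, with regret at least $N/(256\log_2^{3/2}(4N))$.*

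Part 2 is, apart from the constant and the switching rule, the lower bound of Feige et al. (2017). We include a short proof for our formulation.

Part 1 needs a different idea, because a player can wait for rare, strong evidence about its arm and then stay for a very long time. We therefore construct a decoy under which *every* strategy has expected cost exactly $1/2$ in each round. The reference has expected cost $1/2-\Omega(1/\log N)$.

## 5. Learning in Changing Environments

### 5.1 An Upper Bound

Fix a policy $\pi$. We interpret staying as following $\pi$, and switching as acting randomly for a short time before following $\pi$ again. The trajectory of the benchmark then plays the role of the reference arm. Theorem 8 lets the agent nearly match the benchmark over a long epoch, whatever happened before it. We run Exp3 over the epochs to select the policy, a batching device also used by Arora et al. (2012).

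**Theorem 10** *Let $\Pi$ be a class of $K\ge2$ policies and let $T\ge2$. There is an agent, depending only on $\Pi,\theta,D$ and $T$, with the following property. In every changing environment, and for every benchmark $\pi\in\Pi$ that satisfies Assumption 1,*
$$R_T(\pi)\le \frac{C\,T}{\theta^2\ln T}+C\,T^{5/8}\sqrt{DK\ln K}+t_0 .$$

The leading term depends on the environment only through $\theta$. With the algorithm of Feige et al. (2017) in place of Theorem 8, the same reduction would give sublinear regret with their exponent $1/4$.

### 5.2 Lower Bounds

Changing transitions can relabel the states, so that observing them tells the agent nothing about its arm. Small changes suffice if the relabeling is spread over many steps.

**Theorem 11** *Let $\varepsilon\in(0,2]$ and $\delta\in(0,1]$, and let $T$ be sufficiently large in terms of $\varepsilon$. Put $D=3$ if $\varepsilon=2$, and $D=2+\lceil(4/\varepsilon)\ln T\rceil$ otherwise. There are a base $(p,g)$ with $6D-2$ states and three actions, and a class $\Pi$ of two policies, such that for every agent:*

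1. *some changing environment has a benchmark $\pi\in\Pi$ with $R_T(\pi)\ge c\,\delta T/\ln T$;*
2. *some environment fixed in advance has a benchmark $\pi\in\Pi$ with $R_T(\pi)\ge c\,\delta T/\ln^{3/2}T$.*

*In both cases $\|p_t-p\|_1\le\varepsilon$ and $\|g_t-g\|_\infty\le\delta$ for all $t$, and Assumption 1 holds with this $D$, with $\theta=1/7$ and with $t_0=0$. In part 1, only costs outside the sets $S_t$ depend on the history.*

For these parameters, the bound of Theorem 10 is $O(T/\ln T)$. The minimax regret over changing environments that satisfy Assumption 1 is therefore $\Theta(T/\log T)$, already with 16 states, three actions and two policies.

### 5.3 Base MDPs That Allow Vanishing Regret

The *graph* of a transition function $p$ has an edge from $x$ to $y$ if $p(y|x,a)>0$ for some action $a$.

**Definition 12** *A transition function is weakly communicating if its graph has a strongly connected set $B$, with no outgoing edges, that every policy reaches almost surely from every state. It is also aperiodic if the cycle lengths in $B$ have greatest common divisor one.*

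An individual policy may still be periodic or have many recurrent classes.

**Theorem 13** *Let $p$ be a transition function with at least two actions, and let $\delta\in(0,1]$.*

1. *Suppose that $p$ is weakly communicating and aperiodic. Then there are $\varepsilon_p>0$, $C_p<\infty$ and, for each $T\ge2$, an agent with the following property. In every $(\varepsilon_p,\delta)$-MDP with base transition function $p$,*
$$\max_\pi R_T(\pi)\le C_p\,T/\ln T+t_0 ,$$
*where $t_0<\infty$ is a time from which on $\|p_t-p\|_1\le2\varepsilon_p$.*
2. *Otherwise, for every $T\ge2$ and every agent, some $(0,\delta)$-MDP with base transition function $p$ has $\max_\pi R_T(\pi)\ge\delta(T-2)/2$.*

In the first case the changes may continue forever, yet the excess average cost over the best policy tends to zero.

## 6. Conclusion

Under an accessibility assumption, persistent changes need not cause a persistent loss against a finite class of stationary policies. Neither resets nor mixing are required. The price is slow convergence. When the environment may react away from the benchmark's trajectory, the optimal worst-case average regret is of order $1/\log T$, so accuracy $\eta$ takes $\exp(\Theta(1/\eta))$ steps. The results describe what is possible in principle, and we have not optimized the constants.

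Three questions remain open. For environments fixed in advance, we have only located the exponent of the logarithm between $1$ and $3/2$. For small $\varepsilon$, our hard examples grow with $T$, so a faster rate may hold for a fixed base in Theorem 13. Finally, we do not know the optimal dependence on $\theta$.

## Appendix A. Proofs

### Proof of Lemma 7

All probabilities in this proof are conditional on $Y_s=1$. This is the event that $L_{s-k}<k$ for all $k\ge1$, so the variables $L_{s-k}$ remain independent. Only indices $k\le6M$ matter. For $1\le j<k$, let $I_{k,j}$ indicate that $s-k$ reserves slot $s-j$, and let $q_{k,j}=\mathbb E I_{k,j}$. Then
$$Y_{s-j}=\prod_{k>j}(1-I_{k,j}),\qquad u_{s,j}=\prod_{k>j}(1-q_{k,j}),$$
$$q_{k,j}\le\frac{\beta}{1-\beta}\Big(\frac1{k-j}-\frac1k\Big)\le\frac{4\beta j}{3k(k-j)} . \tag{2}$$

Put $\Lambda_k=\sum_{j<k}I_{k,j}/j$. For $j\le j'$ we have $I_{k,j}I_{k,j'}=I_{k,j}$, and hence
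$$\mathbb E\Lambda_k^2\le\frac{8\beta}{3k}\sum_{j=1}^{k-1}\frac1{k-j}\sum_{j'=j}^{k-1}\frac1{j'} .$$
Here $1/j'\le1/\sqrt{jj'}$. The average of $1/\sqrt{j'}$ over $j\le j'<k$ is at most its average over $1\le j'<k$, which is at most $2/\sqrt{k-1}$. The double sum is therefore at most $4$, and
$$\sum_k\mathbb E\Lambda_k^2\le\tfrac{32}3\beta h_{6M}=\tfrac83 . \tag{3}$$

Let $W_\ell$ be the sum in the statement of the lemma. It has mean zero. Replace $L_{s-k}$ by an independent copy, and let $\Lambda_k'$ be the new value of $\Lambda_k$. The two reserved sets are nested, so by (1) the variable $W_M$ changes by at most $2|\Lambda_k-\Lambda_k'|$. The Efron–Stein inequality and (3) give $\mathbb EW_M^2\le32/3$.

Let $\mathcal E_\ell$ be generated by the variables $L_{s-k}$ with $k>\ell$. Since $W_M-W_\ell$ is $\mathcal E_\ell$-measurable,
$$W_\ell=W_M-\mathbb E[W_M|\mathcal E_\ell]+\mathbb E[W_\ell|\mathcal E_\ell]. \tag{4}$$
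The middle term is a martingale as $\ell$ decreases. By Doob's inequality, its maximal absolute value has expectation at most $2\sqrt{32/3}$. The last term equals
$$\sum_{j\le\ell}\Big(\prod_{k>\ell}\frac{1-I_{k,j}}{1-q_{k,j}}-1\Big)\frac{r_{s-j}}j .$$

A summand can be negative only if $I_{k,j}=1$ for some $k>\ell$. The sets $\{j\le\ell:I_{k,j}=1\}$ are intervals ending at $\ell$, so they are nested. The negative summands thus have total size at most $\max_k\Lambda_k$. By (3), this has expectation at most $\sqrt{8/3}$. By (1) and (2), the positive summands total at most
$$\sum_{j\le\ell}\frac2j\sum_{k>\ell}q_{k,j}\le\frac{8\beta}{3\ell}\sum_{j\le\ell}\ \sum_{\ell<k\le 6M}\frac1{k-j}\le\frac83\beta h_{6M}=\frac23 .$$
Substituting in (4) gives $\mathbb E\max_\ell|W_\ell|\le3\sqrt{32/3}+\sqrt{8/3}+2/3<13$. ∎

### Proof of Lemma 6

Fix an instance. Let $\mathcal H_i$ be generated by the whole schedule and by everything that happens in the first $i$ slots. Whether slot $i$ is a default slot is determined by $\mathcal H_{i-1}$. On default slots, put
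$$e_i=r_i+\eta-\mathbb E[c_i|\mathcal H_{i-1}],\qquad w_i=c_i-\mathbb E[c_i|\mathcal H_{i-1}].$$
On the other slots, put $e_i=w_i=0$. The guarantee of $A$, applied conditionally, gives $e_i\ge0$.

Let $\Gamma_s$ be the expected sum of $c_i-r_i-\eta$ over the slots of the trial with index $s$, the sum being empty if there is no such trial. Then
$$\mathbb E\sum_{i=1}^{6M}(c_i-r_i-\eta)=-\mathbb E\sum_ie_i+\sum_{s=M+1}^{5M}\Gamma_s . \tag{5}$$

*Step 1: the forecast error.* Every unreserved slot is a default slot, and there $c_i-\eta=r_i+w_i-e_i$. Hence the cumulative error $\Delta_{s,\ell}=\sum_{j\le\ell}(\widehat r_{s,j}-r_{s+j})/j$ equals
$$\sum_{j\le\ell}\frac{r_{s-j}-r_{s+j}}j+\sum_{j\le\ell}\Big(\frac{Y_{s-j}}{u_{s,j}}-1\Big)\frac{r_{s-j}}j+\sum_{j\le\ell}\frac{Y_{s-j}w_{s-j}}{j\,u_{s,j}}-\sum_{j\le\ell}\frac{Y_{s-j}e_{s-j}}{j\,u_{s,j}} .$$
For each of the first three sums, take its largest absolute value over $\ell\le M$. Let $U_s$ be the total of these three maxima, and let $V_s\ge0$ be the fourth sum at $\ell=M$. Then
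$$-U_s-V_s\le\Delta_{s,\ell}\le U_s\qquad(\ell\le M). \tag{6}$$

We bound the three maxima in turn.

- Extend $r$ by zero outside $\{1,\dots,6M\}$. By Theorem 4 and the Cauchy–Schwarz inequality, the first maxima sum over $s$ to at most $6MC_H$.
- The second maximum, multiplied by $Y_s$, has expectation at most $13$ by Lemma 7.
- The terms of the third sum, read from $j=M$ down to $j=1$, are martingale differences with variances at most $1/j^2$. Each partial sum is a difference of two values of this martingale. By Doob's inequality, the expected maximum is at most $4(\sum_jj^{-2})^{1/2}<6$.

Together with (1), this gives
$$\sum_s\mathbb E[Y_sU_s]\le6M(C_H+19),\qquad \sum_sV_s\le2h_M\sum_ie_i . \tag{7}$$

*Step 2: one trial.* Let $\mathcal G_s$ be generated by the first $s$ slots and by the $L_{s'}$ with $s'<s$. Play in the first $i$ slots uses only the $L_{s'}$ with $s'<i$. Thus $Y_s$, $U_s$ and $V_s$ are $\mathcal G_s$-measurable, and $L_s$ is independent of $\mathcal G_s$.

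Slot $s+\ell$ belongs to the trial exactly when $Y_s=1$, $L_s\ge\ell$ and $\sigma_s\ge\ell$. The adversary does not see $L_s$, so the law of the trial up to its $\ell$-th slot is the same for all values $L_s\ge\ell$. Writing $\mathbb E_s$ for expectation given $L_s\ge M$, we obtain
$$\Gamma_s=\beta\,\mathbb E_s\Big[Y_s\sum_{\ell=1}^{\sigma_s}\frac{c_{s+\ell}-r_{s+\ell}-\eta}{\ell}\Big]=\beta\,\mathbb E_s\big[Y_s\,(F_{s,\sigma_s}+\Delta_{s,\sigma_s}-\eta h_{\sigma_s})\big].$$

The increments of $F_{s,\ell}$ are at most $3$, so $F_{s,\sigma_s}\le\lambda+3$. By (6), $\Delta_{s,\sigma_s}\le U_s$.

If the switch finds the reference, then $F_{s,\ell}=-\Delta_{s,\ell}\le U_s+V_s$ throughout the trial. In that case $\sigma_s=M$ whenever $U_s+V_s\le\lambda$. On $\{Y_s=1\}$ we therefore have
$$\eta\,\mathbb E_s[h_{\sigma_s}|\mathcal G_s]\ \ge\ \theta\eta h_M\Big(1-\frac{U_s+V_s}\lambda\Big)=2(\lambda-U_s-V_s).$$
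Combining these estimates,
$$\Gamma_s\le\beta\,\mathbb E\big[Y_s(-\lambda+3+3U_s+2V_s)\big]. \tag{8}$$

*Step 3: summation.* By (7), the terms $2V_s$ contribute at most $4\beta h_M\,\mathbb E\sum_ie_i\le\mathbb E\sum_ie_i$. The first term on the right of (5) cancels this contribution. There are $4M$ indices $s$, and $\mathbb EY_s\ge3/4$. After division by $6M$, the left side of (5) is thus at most
$$-\frac{\beta\lambda}2+\beta(3C_H+60)\le-\frac{\theta\eta h_M}{16h_{6M}}+\frac{C_0}{h_M}.$$
Finally, $h_{6M}\le h_M+\ln6\le3h_M$. ∎

### Proof of Theorem 8

Put $\gamma=\theta/96$ and $\eta_i=(1-\gamma)^i$. Any strategy for $\tau_0=1$ round has rate $\eta_0=1$. Given a strategy for $\tau_i$ rounds with rate $\eta_i$, apply Lemma 6 with $M_i=\lceil\exp(C_0/(\gamma\eta_i))\rceil$. Since $C_0/h_{M_i}\le\gamma\eta_i$, this yields a strategy for $\tau_{i+1}=6M_i\tau_i$ rounds with rate $\eta_{i+1}$. Moreover,
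$$\ln\tau_i\le\sum_{j<i}\frac{2C_0}{\gamma\eta_j}\le\frac{2C_0}{\gamma^2\eta_i}.$$

Choose $i$ with $\tau_i\le\sqrt N<\tau_{i+1}$. Then $\eta_i\le2\eta_{i+1}\le8C_0/(\gamma^2\ln N)$. Repeat the $i$-th strategy as many times as fits into $N$ rounds. The regret is at most $\eta_iN+\sqrt N$, which proves the claim. ∎

### Proof of Theorem 9

We construct random instances, so it suffices to consider deterministic strategies. Let $k=\lfloor\log_2N\rfloor+2$, so that $N+1\le2^{k-1}$ and $k\le\log_2(4N)$. Each point of $\{1,\dots,2^{k-1}\}$ lies in $k$ dyadic intervals. Noise indexed by such intervals is familiar from private counting (Dwork et al., 2010), and Dekel et al. (2014) used multiscale noise for bandit lower bounds.

**Part 1.** *Step 1: a Gaussian system.* Attach an independent standard normal variable $\xi_v$ to each dyadic interval $v$. For $0\le s\le N$, partition $\{s+1,\dots,2^{k-1}\}$ into at most $k$ dyadic intervals. Let $G_s$ be the sum of their variables, plus an independent centered normal variable chosen so that $\operatorname{Var}G_s=k$.

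For $1\le t\le N+1$, let $X_t$ be the orthogonal projection of $\sum_{v\ni t}\xi_v$ onto the span of $G_0,\dots,G_N$. Then
$$\operatorname{Var}G_s=k,\qquad\operatorname{Var}X_t\le k,\qquad\operatorname{Cov}(G_s,X_t)=\mathbf 1\{t>s\}. \tag{9}$$
The matrix of these covariances is invertible, so the $X_t$ form a basis of the span. Let $\mu$ be the law of $X=(X_1,\dots,X_{N+1})$. We regard each $G_s$ as a linear function of $X$, and we write $X_{-t}$ for $X$ without coordinate $t$.

By (9), the difference $G_{t-1}-G_t$ is nonzero and orthogonal to the coordinates of $X_{-t}$. These coordinates therefore span its orthogonal complement. Since $G_{t-1}$ and $G_t$ have equal variances, their sum lies in that complement. Thus, given $X_{-t}$, the sum is known and the difference has a symmetric law. It follows that $G_{t-1}$ and $G_t$ have the same conditional law given $X_{-t}$.

Define $f_s=1-\frac14\operatorname{sgn}G_s$. These are probability densities with respect to $\mu$, with values in $[3/4,5/4]$, and
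$$\mathbb E_\mu[f_{t-1}\mid X_{-t}]=\mathbb E_\mu[f_t\mid X_{-t}]\qquad(1\le t\le N). \tag{10}$$

*Step 2: the instance.* Before play, draw a vector $X^{(0)}$ from $f_0\mu$ and put $r_t=\mathbf 1\{X^{(0)}_t>0\}$. The player's decisions define functions $\rho_t$ as follows. If $t=1$ or round $t$ begins with a switch, then $\rho_t=f_{t-1}/2$. Otherwise $\rho_t=\rho_{t-1}$. Note that $\rho_t\le5/8<f_s$ for all $s$.

In round $t$, the adversary forms $X^{(t)}$ from $X^{(t-1)}$:

- If the player is on the reference, the vector is left unchanged.
- If the player is on the decoy, coordinate $t$ is redrawn from its conditional law, given the other coordinates, under the positive measure $(f_t-\rho_t)\mu$.

The cost is $c_t=\mathbf 1\{X_t^{(t)}>0\}$. Coordinate $t$ is not altered before round $t$, so $c_t=r_t$ on the reference, as required.

*Step 3: an invariant.* The decisions up to round $t$ are determined by the first $t-1$ coordinates of the current vector. We may therefore view $\rho_t$ as a single function on $\mathbb R^{N+1}$, with those coordinates selecting the applicable formula. We claim that
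$$X^{(t)}\sim f_t\mu,\qquad \mathbb P\big(X^{(t)}\in\cdot\,,\ \text{reference in round }t\big)=\rho_t\mu . \tag{11}$$

We use induction, starting from $X^{(0)}\sim f_0\mu$. Consider the law of $X^{(t-1)}$ restricted to the event that the player is on the reference in round $t$. Where the player switches, or if $t=1$, its density is $f_{t-1}/2$ by fairness. Where the player stays, its density is $\rho_{t-1}$. In both cases the density is $\rho_t$, and the adversary leaves this part unchanged.

The remaining part is $(f_{t-1}-\rho_t)\mu$. By (10), it has the same marginal on $X_{-t}$ as $(f_t-\rho_t)\mu$. Redrawing coordinate $t$ therefore turns the former measure into the latter. Adding the two parts proves (11).

*Step 4: the regret.* By (9), $G_t$ and $X_t$ are independent. Hence (11) gives $\mathbb Ec_t=1/2$.

The correlation $\kappa_t$ of $G_0$ and $X_t$ is at least $1/k$. Sheppard's formula $\mathbb E_\mu[\operatorname{sgn}G_0\operatorname{sgn}X_t]=(2/\pi)\arcsin\kappa_t$ gives
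$$\mathbb Er_t=\frac12-\frac{\arcsin\kappa_t}{4\pi}\le\frac12-\frac1{4\pi k}.$$
The regret, averaged over $X^{(0)}$, is at least $N/(4\pi k)$. Some value of $X^{(0)}$ attains this bound.

**Part 2.** Now let the $\xi_v$ be independent Laplace variables with scale $b=1/(16\sqrt k)$. Put $\eta=b/(2k)$ and $X_t=\frac12+\sum_{v\ni t}\xi_v$. The reference and decoy costs are $X_t$ and $X_t+\eta$, clipped to $[0,1]$. We even show the player the unclipped value on its arm.

Every interval is a disjoint union of at most $2k$ dyadic intervals. A shift by $\eta$ on an interval therefore changes the density of $(X_1,\dots,X_t)$ by a factor of at most $\exp(2k\eta/b)=e$.

Fix the observations up to round $t$, and with them the switching times. Pair the possible arm sequences that differ only in the current stay. The members of a pair have equal prior weights, and their likelihoods are within a factor $e$. Thus the player is on the decoy in round $t$ with probability at least $1/(1+e)>1/4$.

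The decoy is never cheaper than the reference. Since $\operatorname{Var}X_t=1/128$, Chebyshev's inequality shows that it costs exactly $\eta$ more with probability at least $7/8$. The expected regret is at least $N\eta/8=N/(256k^{3/2})$. ∎

*Remark.* Suppose instead that a switch always leaves the reference, and finds it from the decoy with probability $1/2$. Part 1 remains valid with the update $\rho_t=(f_{t-1}-\rho_{t-1})/2$ at switches. For the upper bound, group the rounds into blocks of length about $\sqrt N$, and implement a switch by two consecutive switches at the start of a block. Disregarding the first two rounds of each block, Theorem 8 applies with $\theta=1/4$. The minimax regret is again $\Theta(N/\log N)$.

### Proof of Theorem 10

Put $k=\lceil T^{1/12}\rceil\ge2$. A *round* consists of $Dk^2$ steps, and an *epoch* of $k$ rounds. An epoch thus has length $\tau=Dk^3\le8DT^{1/4}$. If $\tau>T$, the bound is trivial.

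For a policy $\pi$, the following routine runs for one epoch. It simulates the strategy of Theorem 8 with $k$ rounds and parameter $\theta/4$.

- To stay, it follows $\pi$ throughout the round.
- To switch, it draws $J$ uniformly from $\{1,\dots,k\}$, takes uniformly random actions for $JD$ steps, and then follows $\pi$.
- As the cost of the round, it reports the average cost of the steps after the first $Dk$.

Let $\pi$ be a benchmark that satisfies Assumption 1. Fix an epoch that starts no earlier than $t_0$, and any history before it. Let $(Z_t)$ be an independent trajectory of $\pi$, started from $x_0$ at time $0$.

We couple the routine with $Z$. If the agent is at $Z_t$ when its random actions end, it makes the same transitions as $Z$ until its next switch. All its other transitions use fresh randomness. This preserves the law of the routine. Indeed, $Z_t\in S_t$, and given the joint past, $Z_{t+1}$ has law $p_t(\cdot|Z_t,\pi(Z_t))$.

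Call $Z$ *good* if, in every round of the epoch, $Z_t\in B_t$ for at least $k/4$ of the $k$ times at which the random actions can end. By the second condition of Assumption 1 and the Azuma–Hoeffding inequality, $Z$ fails to be good with probability at most $ke^{-k/8}$.

Condition on a good $Z$. Its average costs over the reported parts of the rounds are then fixed numbers. By the first condition of Assumption 1, each switch joins $Z$ with conditional probability at least $\theta/4$. The agent then reports those numbers until its next switch. The simulated strategy therefore faces a hidden bandit.

Now average over $Z$. The expected cost per step of the routine exceeds that of the benchmark in this epoch by at most
$$\frac{C}{(\theta/4)^2\ln k}+\frac1k+ke^{-k/8}=O\Big(\frac1{\theta^2\ln T}\Big). \tag{12}$$
This holds for every history before the epoch.

The agent runs Exp3 over the $Q=\lfloor T/\tau\rfloor$ epochs. The arms are the $K$ routines, and the loss of an arm is the average cost that its routine would incur after the current history. Theorem 5 bounds the cost of this selection by $\tau\sqrt{2QK\ln K}\le\sqrt{2\tau TK\ln K}$.

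The epochs that start before $t_0$ and the leftover steps cost at most $t_0+2\tau\le t_0+2\sqrt{\tau T}$. Adding $T$ times (12) proves the theorem. ∎

### Proof of Theorem 11

*The base.* Time is divided into periods of $D$ steps. A period starts in one of four decision states, $x_0,d_0,d_1,d_\bot$, and continues through $D-1$ corridor positions. At each position there are six states, of types $u_0,u_1,u_*,v_0,v_1,\bot$. Actions matter only at decision states, where they select the type of the first corridor state:

| State | stay | switch | quit |
|---|---|---|---|
| $d_i$, $i\in\{0,1\}$ | $u_i$ | $u_*$ | $\bot$ |
| $d_\bot$ | $\bot$ | $u_*$ | $\bot$ |
| $x_0$ | $u_0$ | $u_1$ | $\bot$ |

The base transitions preserve the type along the corridor. At its end, $v_i$ leads to $d_i$ and all other types lead to $d_\bot$. The base cost is zero. The two policies of $\Pi$ select $u_0$ and $u_1$ at $x_0$, respectively, and stay elsewhere.

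*The changes.* Draw independent uniform bits $b_0,b_1,\dots$. In period $n$, each of the $D-2$ moves inside the corridor is modified as follows. Type $u_i$ turns into $v_{i\oplus b_{n-1}\oplus b_n}$ with probability $\varepsilon/2$. Type $u_*$ turns into each of $v_0$ and $v_1$ with probability $\varepsilon/4$. Thus $\|p_t-p\|_1\le\varepsilon$. The probability that a $u$-type survives a whole corridor is at most $T^{-2}$.

Let $N=\lfloor T/D\rfloor$, and take the random fair instance from part 1 or part 2 of Theorem 9. Period $n$ represents round $n$. The types $u_{b_{n-1}}$ and $v_{b_n}$ represent the reference, and the types with the opposite indices represent the decoy. Entering $u_*$ counts as a switch, and every other decision counts as staying. Sometimes the game calls for a random arm while the agent visits neither kind of state during the period. In that case the environment draws the arm itself.

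The reference types cost $\delta r_n$ per step. The decoy types cost $\delta$ times the decoy cost of round $n$. All other states cost $\delta$. After period $N$, all costs are zero. Once the random choices of the environment are fixed, its costs are functions of the history. In part 2 they do not depend on the history.

*The assumptions.* The policy $\pi\in\Pi$ that selects $u_{b_0}$ never visits a decoy type, so it is a benchmark. Take $S_{nD}=B_{nD}=\{d_{b_n},d_\bot\}$ for $n\ge1$. From any decision state, random actions reach $d_\bot$ with probability at least $1/3$. They reach $d_{b_n}$ with probability at least $(1-T^{-2})/6\ge1/7$. Hence Assumption 1 holds.

*The regret.* Since $b_n$ is a fresh uniform bit, the index of the $v$-type seen in period $n$ is uniform and independent of the arm, the costs and the past. The time of the change of type is also independent of the arm. A hidden bandit player can therefore simulate all the agent's observations from its own costs $c_n$ and private coins.

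In period $n$ the agent pays at least $\delta(1+(D-1)c_n)$. The benchmark pays $\delta(1+(D-1)r_n)$ in every period, except on an event of probability at most $1/T$. The expected regret is thus at least
$$\delta(D-1)\,\mathbb E\sum_{n=1}^N(c_n-r_n)-\delta .$$
For large $T$ we have $(D-1)N\ge T/2$. The two bounds follow from the proof of Theorem 9, after fixing the random choices of the environment. ∎

### Proof of Theorem 13

**Part 1.** Under $p$ and uniformly random actions, $B$ is the only recurrent class, and it is aperiodic. There are finitely many policies, and each of them reaches $B$ almost surely. We can therefore choose $D$ and $\theta\le1/4$ such that, under $p$ and from any state:

- taking $D$ random actions leads to each state of $B$ with probability at least $2\theta$;
- following any policy for $D$ steps leads into $B$ with probability at least $3/4$.

Put $\varepsilon_p=\theta/D$. From time $t_0$ on, each transition law is within total variation distance $\varepsilon_p$ of the base. The above probabilities thus change by at most $\theta$. Assumption 1 holds for every policy, with $B_t=B$ and $S_t=\mathbb X$. Apply Theorem 10 to the class of all policies.

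**Part 2.** Let $B$ be a strongly connected component of the graph with no outgoing edges. We take the base cost $g=0$, and use $p_t=p$ except at the times stated.

Suppose first that some policy $\pi$ fails to reach $B$ almost surely. Then some nonempty set $E$, disjoint from $B$, is closed under $\pi$. Let the cost be $0$ on $E$ and $\delta$ elsewhere. At time $0$, send all actions to a state $z\in B$. Choose an action $a$ that the agent takes at time $1$ with probability at most $1/2$. At that time, send $a$ into $E$ and all other actions to $z$.

The policy that takes $a$ at $z$ and follows $\pi$ on $E$ pays nothing from time $2$ on. With probability at least $1/2$, the agent remains in $B$ forever.

Otherwise, $B$ has period $d\ge2$. Let $P_0,\dots,P_{d-1}$ be its cyclic classes, in the order in which they are visited. Choose an action $a$ that the agent takes at time $0$ with probability at most $1/2$. At that time, send $a$ into $P_1$ and all other actions into $P_0$. Let the cost at time $t$ be $0$ on $P_{t\bmod d}$ and $\delta$ elsewhere.

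A policy that starts with $a$ pays nothing from time $1$ on. With probability at least $1/2$, the agent pays $\delta$ at each such time.

In both cases the regret is at least $\delta(T-2)/2$. ∎

## References

Y. Abbasi-Yadkori, P. L. Bartlett, V. Kanade, Y. Seldin, and Cs. Szepesvári. Online learning in Markov decision processes with adversarially chosen transition probability distributions. In *Advances in Neural Information Processing Systems*, 2013.

R. Arora, O. Dekel, and A. Tewari. Online bandit learning against an adaptive adversary: From regret to policy regret. In *International Conference on Machine Learning*, 2012.

P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 32:48–77, 2002.

S. Bubeck and N. Cesa-Bianchi. Regret analysis of stochastic and nonstochastic multi-armed bandit problems. *Foundations and Trends in Machine Learning*, 5:1–122, 2012.

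M. Cotlar. A unified theory of Hilbert transforms and ergodic theorems. *Revista Matemática Cuyana*, 1:105–167, 1955.

B. Cs. Csáji and L. Monostori. Value function based reinforcement learning in changing Markovian environments. *Journal of Machine Learning Research*, 9:1679–1709, 2008.

O. Dekel and E. Hazan. Better rates for any adversarial deterministic MDP. In *International Conference on Machine Learning*, 2013.

O. Dekel, J. Ding, T. Koren, and Y. Peres. Bandits with switching costs: $T^{2/3}$ regret. In *ACM Symposium on Theory of Computing*, 2014.

A. Drucker. High-confidence predictions under adversarial uncertainty. *ACM Transactions on Computation Theory*, 5(3), 2013.

C. Dwork, M. Naor, T. Pitassi, and G. N. Rothblum. Differential privacy under continual observation. In *ACM Symposium on Theory of Computing*, 2010.

E. Even-Dar, S. M. Kakade, and Y. Mansour. Online Markov decision processes. *Mathematics of Operations Research*, 34:726–736, 2009.

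U. Feige, T. Koren, and M. Tennenholtz. Chasing ghosts: Competing with stateful policies. *SIAM Journal on Computing*, 46:190–223, 2017. Preliminary version in FOCS 2014.

R. Hunt, B. Muckenhoupt, and R. Wheeden. Weighted norm inequalities for the conjugate function and Hilbert transform. *Transactions of the American Mathematical Society*, 176:227–251, 1973.

T. Jin, J. Liu, C. Rouyer, W. Chang, C.-Y. Wei, and H. Luo. No-regret online reinforcement learning with adversarial losses and transitions. In *Advances in Neural Information Processing Systems*, 2023.

G. Neu, A. György, Cs. Szepesvári, and A. Antos. Online Markov decision processes under bandit feedback. In *Advances in Neural Information Processing Systems*, 2010.

O. Schlisselberg, T. Lancewicki, and Y. Mansour. Online learning in MDPs with partially adversarial transitions and losses. arXiv:2602.09474, 2026.

Y. Wang, K. Ji, M. Shi, and S. Zou. Minimax optimal adversarial reinforcement learning. arXiv:2611.38536, 2026.

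J. Y. Yu and S. Mannor. Online learning in Markov decision processes with arbitrarily changing rewards and transitions. In *International Conference on Game Theory for Networks*, 2009.
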